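\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{One regularizer for many inverse problems:\\ a Hilbert--Schmidt dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear inverse problem $y=Ax+\eps$ between separable Hilbert spaces, with a random unknown $x$ and Gaussian white noise $\eps$. Alberti, De Vito, Lassas, Ratti and Santacesaria showed that the quadratic regularizer with the least mean squared error does not depend on $A$. We determine when this persists for general regularizers. Given finitely many nonzero operators, a single regularizer comes arbitrarily close to the Bayes error of each of them, whatever the law of $x$, if and only if no nonzero difference $|A|-|B|$ is Hilbert--Schmidt. The same condition decides whether one convex regularizer can match the best convex regularizer of each operator. The Bayes error is also approached on continuous families, such as all inpainting masks or all limited-angle tomographies, with noise level bounded below. For two noise levels and any bounded nonconstant $x$, we find the exact order of the loss that remains after discretization with $N$ unknowns: it is $1/N$ for denoising, $1/\sqrt N$ for planar tomography, and constant for an injective blur with a square-integrable kernel. Finally, for bounded $x$ the common regularizer can be learned from $m$ samples of $x$ alone, with an excess of order $1/m$ over the Bayes error.
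\end{abstract}

\section{Introduction}

A variational method recovers a signal $x$ from indirect data $y=Ax+\eps$ by solving
\begin{equation}\label{eq:var}
\min_u\ \tfrac12\|Au-y\|^2+J(u).
\end{equation}
Throughout, the noise is white with unit variance, so the noise level is part of $A$. The appeal of \eqref{eq:var} is that its two terms have separate roles. The first describes the instrument and the second describes the signals. One therefore hopes to learn $J$ once and to use it with many instruments. This is now done successfully with convex regularizers \cite{NBU} and with deep ones \cite{HKKN}.

Alberti, De Vito, Lassas, Ratti and Santacesaria \cite{ADLRS} justified this practice for quadratic $J$. If $x$ has mean $\mu$ and covariance $\Sigma_x$, then $\frac12\|\Sigma_x^{-1/2}(u-\mu)\|^2$ is optimal among quadratic regularizers for every $A$, and it can be learned without supervision. Their results hold in infinite dimension. They left general convex and nonconvex regularizers open. Supervised bounds for sparsity-promoting regularizers and a fixed operator were later obtained in \cite{ADHLRS}.

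Beyond the quadratic class, the known results suggest a negative answer. For each $A$ the posterior mean solves a problem of the form \eqref{eq:var} \cite{G,GM}, with a convex $J$ in the case of denoising with a log-concave prior \cite{DL}. However, this $J$ depends on $A$. The closest work to ours is that of Liu \cite{Liu}. For denoising in $\R^N$ with a compactly supported prior other than a point mass, Liu proved that no regularizer gives the posterior mean at two noise levels, and that the excess error is bounded below by a positive number. That bound decays faster than exponentially in $N$, and it leaves open what happens in the continuum.

In this work we settle the question in Hilbert spaces. The answer is governed by
\begin{equation}\label{eq:d}
d(A,B)=\big\||A|-|B|\big\|_{\HS}\in[0,+\infty],\qquad |A|=(A^*A)^{1/2}.
\end{equation}
Our first result is that finitely many operators can share a regularizer at arbitrarily small cost, for every prior, exactly when their mutual distances are \emph{infinite}. The benchmark is the Bayes error, that is, the best of all reconstruction methods designed for the given operator. The same dichotomy holds within the class of convex regularizers. The condition holds for different masks, for different angular ranges in planar tomography, and for different noise levels in either problem. It fails for blurs with square-integrable kernels on a torus.

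Our second result is quantitative: the cost of sharing is of order $(1+d(A,B))^{-2}$, with matching upper and lower bounds. In particular, Liu's gap has order $1/N$ under grid refinement. Our third result is that the common regularizer can be learned from clean signals, with an excess error of order $1/m$ relative to the Bayes error. The bound in \cite{ADLRS} is of order $1/\sqrt m$, relative to the best affine method.

The construction rests on the following observation. The regularizer sees neither $A$ nor $y$. But if it allows a small perturbation in many directions, the minimizer uses that freedom to fit the noise, and the resulting decrease of the data term depends on $A$. By attaching a price to such perturbations, we make the minimization itself select the regularizer suited to $A$. This is related to blind denoisers, which estimate the noise level from one high-dimensional observation \cite{KPCS}. A network can apply any test to the data, whereas a regularizer cannot, and the two thresholds turn out to be different.

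Section~\ref{sec:setting} fixes the setting and gives examples. Section~\ref{sec:optimal} states the results for a known prior, and Section~\ref{sec:sample} treats learning from samples. Section~\ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\section{The setting}\label{sec:setting}

\subsection{The random objects and the regularizers}

Let $X$ and $Y$ be separable real Hilbert spaces. All operators are linear and bounded.

\begin{assumption}
The unknown $x$ is a random variable in $X$ with law $\rho$, called the prior, and $\E\|x\|^2<\infty$. The noise $\eps$ is Gaussian white noise on $Y$, independent of $x$.
\end{assumption}

The datum $y=Ax+\eps$ is a random process, which we identify with its coordinates in an orthonormal basis. By the Cameron--Martin theorem its law is equivalent to that of $v+\eps$ for every $v\in Y$. As in \cite{ADLRS}, we drop an infinite constant from the data term and set
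\[
F_{A,y}(u)=\tfrac12\|Au\|^2-\ip{y}{Au}.
\]
The posterior mean and the Bayes error are
\begin{equation}\label{eq:post}
\bar x^\rho_A(y)=\frac{\int a\,e^{-F_{A,y}(a)}\,d\rho(a)}{\int e^{-F_{A,y}(a)}\,d\rho(a)},
\qquad L_A^\star=\E\|\bar x^\rho_A(y)-x\|^2 .
\end{equation}
We also use \eqref{eq:post} for deterministic $y\in Y$.

\begin{definition}
A \emph{regularizer} is a function $J\colon X\to\R\cup\{+\infty\}$, not identically $+\infty$, with compact sublevel sets. It is \emph{admissible} for $A$ if the process $u\mapsto\ip{y}{Au}$ has a version that is continuous on each sublevel set of $J$, and
\[
\cR_{A,J}(y)=\argmin_u\ F_{A,y}(u)+J(u)
\]
is almost surely nonempty.
\end{definition}

This includes the optimal Tikhonov regularizer, and every proper, coercive, lower semicontinuous function on a finite-dimensional subspace. We break ties in the least favourable way: $L_A(J)$ is the supremum of $\E\|\hat x(y)-x\|^2$ over measurable selections $\hat x(y)\in\cR_{A,J}(y)$. We put $L_A(J)=+\infty$ if $J$ is not admissible. By orthogonality and the measurable selection theorem, the \emph{excess error} of an admissible $J$ is
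\[
\cE_A(J):=L_A(J)-L_A^\star=\E\sup_{\hat x\in\cR_{A,J}(y)}\|\hat x-\bar x^\rho_A(y)\|^2 .
\]

\subsection{Families of forward operators}

The joint law of $x$ and $F_{A,y}$ depends on $A$ only through $A^*A$, and hence so do $L_A(J)$ and $L_A^\star$. We therefore identify operators with the same $A^*A$. Thus $A$ and $B$ are \emph{distinct} if $d(A,B)>0$. The cost of sharing a regularizer over a family $\cA$ is
\[
\Gamma_\rho(\cA)=\inf_J\ \sup_{A\in\cA}\cE_A(J).
\]

\begin{example}[Deblurring and Fourier sampling]
For Fourier multipliers on $L^2(\mathbb T^n)$ with symbols $(a_k)$ and $(b_k)$, we have $d(A,B)^2=\sum_k(|a_k|-|b_k|)^2$. Two blurs with kernels in $L^2$ are at finite distance. Two sampling patterns that differ in infinitely many frequencies are at infinite distance.
\end{example}

For infinite families we need a locally uniform version of the condition $d=\infty$. We give $\cA$ the coarsest topology in which $A\mapsto\|Au\|$ is continuous for all $u\in X$. A compact family is bounded in norm, by the uniform boundedness principle.

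A \emph{probe} is a nonempty, finite-dimensional, compact convex subset $K$ of the unit ball of $X$. Its Gaussian width under $A$ is
\[
w_A(K)=\E\max_{z\in K}\ip{\eps}{Az}.
\]
A probe $K$ and a threshold $\theta\in\R$ \emph{split} $A$ and $B$ \emph{with margin} $D>0$ if one of $w_A(K)$, $w_B(K)$ is at least $\theta+D$ and the other is at most $\theta-D$.

\begin{definition}
A family $\cA$ is \emph{separated} if any two distinct members have neighbourhoods $U$ and $U'$ in $\cA$ with the following property: for every $D>0$, some pair $(K,\theta)$ splits all $A\in U$ and $B\in U'$ with margin $D$.
\end{definition}

A finite family is separated if and only if its mutual distances are infinite (Lemma~\ref{lem:probe}). The next two families are compact and separated for every $M>0$; see Appendix~\ref{app:probe}.

\begin{example}[Denoising and inpainting]\label{ex:mask}
Let $X=Y=L^2([0,1]^n)$ and $A_ax=\sqrt a\,x$, where $a$ ranges over all measurable functions with $0\le a\le M^2$. This family contains every mask, combined with every spatially varying noise level that is at least $1/M$.
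\end{example}

\begin{example}[X-ray tomography]\label{ex:ct}
Let $X=L^2([0,1]^2)$ and $Y=L^2([0,\pi)\times\R)$. Let $A_a$ be the Radon transform multiplied by $\sqrt{a(\varphi)}$, where $\varphi$ is the angle and $a$ ranges over all measurable functions with $0\le a\le M^2$. This family contains every limited-angle problem with bounded dose per unit angle.
\end{example}

\section{The optimal regularizer for several operators}\label{sec:optimal}

In this section the prior is known. Our main result characterizes the finite families for which the dependence of the optimal regularizer on the operator can be removed.

\begin{thm}\label{thm:main}
Let $\cA$ be a finite family of nonzero operators. The following are equivalent.
\begin{enumerate}[(a)]
\item For all distinct $A,B\in\cA$, the operator $|A|-|B|$ is not Hilbert--Schmidt.
\item For every prior and every $\delta>0$ there is a regularizer $J$ such that
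\[
L_A(J)\le L_A^\star+\delta\qquad\text{for all }A\in\cA.
\]
\item For every prior and every $\delta>0$ there is a convex regularizer $J$ such that
\[
L_A(J)\le\inf_{J'\text{ convex}}L_A(J')+\delta\qquad\text{for all }A\in\cA.
\]
\item For every log-concave prior and every $\delta>0$, the inequality in (b) holds with a convex $J$.
\end{enumerate}
\end{thm}

Conclusions (b) and (d) extend to infinite families, in particular to Examples~\ref{ex:mask} and \ref{ex:ct}.

\begin{thm}\label{thm:compact}
Let $\cA$ be compact and separated. For every prior and every $\delta>0$ there is a regularizer $J$ with $L_A(J)\le L_A^\star+\delta$ for all $A\in\cA$. If the prior is log-concave, $J$ can be chosen convex.
\end{thm}

After discretization all distances are finite, so a quantitative form is needed. For the next two results we assume that $x$ is bounded, and we normalize the bound to $1$.

\begin{thm}\label{thm:upper}
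Let $\rho$ be supported in the unit ball. Let $\cA$ consist of $r$ operators of norm at most $M$, where $M\ge1$, with mutual distances at least $d_0$. Then
\[
\Gamma_\rho(\cA)\le\frac{C\,r^6M^8}{(1+d_0)^2},
\]
where $C$ is an absolute constant. If $\rho$ is log-concave, convex regularizers suffice.
\end{thm}

The dependence on the distance is sharp. Let $X_N$ be increasing finite-dimensional subspaces with dense union, indexed by their dimension, and let $P_N$ be the orthogonal projections onto them. The discretized problem has the prior $\rho_N$, the law of $P_Nx$, and the operators $A_N=A|_{X_N}$.

\begin{thm}\label{thm:lower}
Let $\rho$ be supported in the unit ball and not be a point mass. Assume one of the following:
\begin{enumerate}[(i)]
\item $B$ is injective, and $A^*A-B^*B$ is positive and injective;
\item $\rho$ is supported on a line $\R v$ with $\|Av\|>\|Bv\|>0$.
\end{enumerate}
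Then $\Gamma_\rho(\{A,B\})=0$ if and only if $d(A,B)=\infty$. Moreover, there are $c_1,c_2>0$ such that, for all large $N$,
\[
\frac{c_1}{(1+d(A_N,B_N))^2}\le\Gamma_{\rho_N}(\{A_N,B_N\})\le\frac{c_2}{(1+d(A_N,B_N))^2}.
\]
\end{thm}

The proofs are in Appendices~\ref{app:upper}--\ref{app:main}. We add a few comments.
\begin{itemize}
\item Case (i) covers one injective operator at two noise levels. There the dichotomy holds for each bounded nonconstant $x$ individually, and the cost has order $\|AP_N\|_{\HS}^{-2}$. This is $N^{-1}$ for denoising. It is $N^{-1/2}$ for planar tomography discretized by the lowest Fourier modes, by \eqref{eq:cttrace}. It stays bounded away from zero for an injective blur with kernel in $L^2$.

\item The construction is explicit. For $A=\alpha I$ and $B=\beta I$ on $\R^N$, with $\alpha>\beta$ and individually optimal regularizers $J_A$ and $J_B$, one may take
\[
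J(u)=\min\Big\{J_B(u),\ \min_{\|z\|\le\eta}J_A(u-z)+\tfrac{\alpha+\beta}2\,\eta\sqrt N\Big\}.
\]
Fitting the noise with $z$ lowers the data term by about $\alpha\eta\sqrt N$ under $A$, and by about $\beta\eta\sqrt N$ under $B$. So the price is worth paying only under $A$. A radius $\eta$ of order $N^{-1/2}$ makes this effect outweigh the difference between $J_A$ and $J_B$. In the convex case we pass to the convex hull of $J$.

\item The threshold is not that of statistical identifiability. For any $A$ of infinite rank, the processes $A^*\eps$ and $2A^*\eps$ have mutually singular laws. Yet $\{A,2A\}$ satisfies (a) only if $A$ is not Hilbert--Schmidt.

\item The results concern the mean squared error. They are consistent with the lower bound of \cite[Theorem~3]{Liu} on the supremum of the error over all data.
\end{itemize}

\section{Learning the common regularizer: the sample error}\label{sec:sample}

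Suppose now that $\rho$ is unknown and that we observe independent samples $x_1,\dots,x_m$ from it. This is the unsupervised setting of \cite{ADLRS}. We apply the construction of Theorem~\ref{thm:compact} to the empirical measure. It requires the family $\cA$, but no measurements.

\begin{thm}\label{thm:sample}
Let $\cA$ be compact and separated, with norms at most $M$. There is a rule $(x_1,\dots,x_m)\mapsto\widehat J$ such that, for every prior supported in the unit ball and every $A\in\cA$,
\[
\E\,L_A(\widehat J)-L_A^\star\le\frac{34\,e^{4M^2}}{m}.
\]
Conversely, fix $A$ with $\|A\|\le M$ and any method that learns a reconstruction map from $m$ pairs $(x_j,y_j)$. For some prior supported in the unit ball, its expected excess error is at least $c(M)/m$, where $c(M)>0$.
\end{thm}

Thus one regularizer, learned without supervision, has the best rate in $m$ available to supervised methods trained separately for each operator. The bound does not involve the dimension, the size of $\cA$, or any smoothness of $x$. The proof, in Appendix~\ref{app:sample}, combines our construction with a standard estimate for importance sampling \cite{APSS}.

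\section{Conclusions and limitations}\label{sec:conclusions}

The operator independence found in \cite{ADLRS} extends to general priors and regularizers, up to an arbitrarily small error, precisely when the operators differ by more than a Hilbert--Schmidt term. In that case refining the discretization removes the cost of sharing a regularizer. Otherwise the cost persists at every resolution, for the priors of Theorem~\ref{thm:lower}.

Several limitations remain. Unlike the optimal Tikhonov regularizer, ours depends on the family $\cA$ and on the tolerance, and the noise is assumed Gaussian. The constants deteriorate at low noise, polynomially in Theorem~\ref{thm:upper} and exponentially in Theorem~\ref{thm:sample}. We do not claim that networks trained in practice use this mechanism. For infinite families we prove only that separation is sufficient, and we treat convex regularizers only for log-concave priors. Finally, \eqref{eq:var} contains no weight tuned to the operator. The positive results do not need one, and the lower bounds do not cover it.

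\appendix
\section{Appendix}

\subsection{The optimal regularizer for a fixed operator}

All balls are closed and centered at the origin. For a probability measure $\nu$ with bounded support, set
\begin{equation}\label{eq:Lambda}
\Lambda_A(p)=\log\int e^{\ip pa-\frac12\|Aa\|^2}d\nu(a),\qquad
J^\nu_A(u)=\Lambda_A^*(u)-\tfrac12\|Au\|^2,
\end{equation}
where $\Lambda_A^*$ is the convex conjugate. The gradient and the Hessian of $\Lambda_A$ are the mean and the covariance of the probability measure proportional to the integrand. The regularizer $J_A^\nu$ is that of \cite{G,GM}. We collect the properties that we need.

\begin{lemma}\label{lem:one}
Let $\nu$ be supported in a finite-dimensional subspace $E$ and in the ball of radius $R$. Let $\mathcal C$ be the convex hull of its support. Then $J_A^\nu$ is a regularizer with domain in $\mathcal C$, and:
\begin{enumerate}[(i)]
\item $J_A^\nu\le J_B^\nu+\omega(A,B)$, where $\omega(A,B)=\max_{a\in\mathcal C}\big|\|Aa\|^2-\|Ba\|^2\big|$;
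\item if $v$ minimizes $F_{A,y-Az}+J_A^\nu$ up to an error $2\gamma$, then
$\|v-\bar x_A^\nu(y)\|\le2R\sqrt\gamma+R^2\|A\|^2\|z\|$;
\item if $\nu$ is log-concave, then $J_A^\nu$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda_A^*$ is proper and lower semicontinuous. It is infinite outside $\mathcal C$, because $\Lambda_A$ is at most the support function of $\mathcal C$. Claim (i) follows from $|\Lambda_A-\Lambda_B|\le\omega(A,B)/2$.

For (ii), let $p\in E$ represent $u\mapsto\ip y{Au}$ on $E$, and let $p'=p-A^*Az$. Then $\bar x_A^\nu(y)=\nabla\Lambda_A(p)$. The functional in (ii) equals $\Lambda_A^*-\ip{p'}\cdot$, and its minimum is $-\Lambda_A(p')$. Since $0\le\nabla^2\Lambda_A\le R^2I$, we have
\[
2\gamma\ge\Lambda_A^*(v)-\ip{p'}v+\Lambda_A(p')\ge\frac{\|v-\nabla\Lambda_A(p')\|^2}{2R^2},
\]
and also $\|\nabla\Lambda_A(p')-\nabla\Lambda_A(p)\|\le R^2\|A\|^2\|z\|$.

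For (iii), work in the affine hull of $\mathcal C$, where $\nu$ has a log-concave density. In the relative interior of $\mathcal C$, the Hessian of $\Lambda_A^*$ is the inverse covariance of a density $e^{-V(a)-\|Aa\|^2/2}$ with $V$ convex. By the Brascamp--Lieb inequality \cite{BL}, such an inverse covariance dominates the quadratic form $\|A\cdot\|^2$. So $J_A^\nu$ is convex in the relative interior. Convexity extends to $\mathcal C$, since a closed convex function is the limit of its values along segments issuing from the relative interior of its domain.
\end{proof}

\begin{lemma}\label{lem:proj}
If $\rho$ is supported in the ball of radius $R$, then for every $M$
\[
\sup_{\|A\|\le M}\E\|\bar x_A^{\rho_N}(y)-\bar x_A^\rho(y)\|^2\longrightarrow0\qquad\text{as }N\to\infty,
\]
where $y=Ax+\eps$ and $x\sim\rho$.
\end{lemma}

\begin{proof}
Let $e_N=\E\|x-P_Nx\|$. The laws of $(x,Ax+\eps)$ and $(x,AP_Nx+\eps)$ are within $Me_N/2$ in total variation. Hence, for a map with values in the ball, the mean squared errors under the priors $\rho$ and $\rho_N$ differ by at most $(2MR^2+4R)e_N$. Apply this to both posterior means and use the optimality of $\bar x_A^{\rho_N}$ under $\rho_N$. It follows that the excess error of $\bar x_A^{\rho_N}$ under $\rho$ is at most $2(2MR^2+4R)e_N$, which tends to $0$.
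\end{proof}

\subsection{Probes and separated families}\label{app:probe}

\begin{lemma}\label{lem:probe}
For all $A$ and $B$, with the supremum taken over all probes,
\[
\frac{d(A,B)}{\sqrt{2\pi}}\le\sup_K|w_A(K)-w_B(K)|\le d(A,B).
\]
In particular, if $d(A,B)\ge d_0$ with $0<d_0<\infty$, then $A$ and $B$ can be split with margin $d_0/6$.
\end{lemma}

\begin{proof}
We may assume that $A$ and $B$ are positive operators on $X$. If $A-B$ is Hilbert--Schmidt, then $|w_A(K)-w_B(K)|\le\E\|(A-B)\eps\|\le d(A,B)$.

For the lower bound, suppose first that $\dim X<\infty$ and that $A$ and $B$ are invertible. Following \cite{FC}, take an orthonormal eigenbasis $(e_i)$ of the positive matrix $T=A^{-1}(AB^2A)^{1/2}A^{-1}$, with eigenvalues $t_i$. We have $TA^2T=B^2$, so $|AT|=B$ and $\|Be_i\|=t_i\|Ae_i\|$. Put $\delta_i=\|Ae_i\|-\|Be_i\|$. The Araki--Yamagami inequality $\||S|-|S'|\|_{\HS}\le\sqrt2\|S-S'\|_{\HS}$ \cite{AY} gives
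\[
\sum_i\delta_i^2=\|A-AT\|_{\HS}^2\ge\tfrac12d(A,B)^2.
\]
By approximation and compactness of the orthogonal group, a basis with $\sum_i\delta_i^2\ge\frac12d(A,B)^2$ exists also for singular $A$ and $B$.

Let $I$ be the set of indices with $\delta_i>0$ or the set with $\delta_i<0$, chosen so that $s^2:=\sum_{i\in I}\delta_i^2\ge\frac14d(A,B)^2$. We may assume $s>0$. The box $K=\{\sum_{i\in I}z_ie_i:|z_i|\le|\delta_i|/s\}$ is a probe, and
\[
w_A(K)=\sqrt{2/\pi}\ \sum_{i\in I}\frac{|\delta_i|}s\|Ae_i\|.
\]
Hence $|w_A(K)-w_B(K)|=\sqrt{2/\pi}\,s\ge d(A,B)/\sqrt{2\pi}$.

In general we apply this to $A_N$ and $B_N$. The operators $(P_NA^2P_N)^{1/2}$ converge strongly to $A$, and likewise for $B$. Fatou's lemma gives $\liminf_Nd(A_N,B_N)\ge d(A,B)$.
\end{proof}

To treat the examples, let $K$ be the unit ball of the range of a finite-rank orthogonal projection $\Pi$. Then $w_A(K)=\E\|\Pi A^*\eps\|$, and the Gaussian Poincar\'e inequality gives
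\[
\|A\Pi\|_{\HS}-\|A\|\le w_A(K)\le\|A\Pi\|_{\HS}.
\]
Suppose that $\lambda_j\to\infty$ and that $\lambda_j^{-1}\|A\Pi_j\|_{\HS}^2\to t(A)$ uniformly on a bounded family. Then $t$ is continuous, and $\lambda_j^{-1/2}w_A(K_j)\to\sqrt{t(A)}$ uniformly. Therefore the family is separated as soon as such limits $t$ distinguish its members.

In Example~\ref{ex:mask}, divide a cube $S$ into $j^n$ equal cubes, and let $\Pi_j$ project onto the span of their indicator functions. Then $j^{-n}\|A_a\Pi_j\|_{\HS}^2$ is the average of $a$ over $S$. These averages determine $a$.

In Example~\ref{ex:ct}, regard $a$ as an even, $0$-homogeneous function on $\R^2$. The Fourier slice theorem gives $\|A_ax\|^2=\int a(\xi)|\xi|^{-1}|\mathcal Fx(\xi)|^2d\xi$, where $\mathcal F$ has kernel $e^{-2\pi i\xi\cdot t}$. For an interval $I\subset[0,\pi)$, let $S$ be the corresponding symmetric double sector of the unit disc. Let $\Pi_j$ project onto the real trigonometric polynomials with frequencies in $jS\cap\Z^2$. With $\phi=|\mathcal F1_{[0,1]^2}|^2$, a change of variables gives
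\[
\frac1j\|A_a\Pi_j\|_{\HS}^2=\int\frac{a(\xi)}{|\xi|}\,\psi_j(\xi)\,d\xi,\qquad
\psi_j(\xi)=\sum_{k\in jS\cap\Z^2}\phi(j\xi-k).
\]
We have $\int\phi=1$ and $\sum_{k\in\Z^2}\phi(\xi-k)=1$, and the part of this series with $|k-\xi|>b$ tends to $0$ uniformly as $b\to\infty$. Thus $0\le\psi_j\le1$, $\psi_j\to1_S$ almost everywhere, and $\int\psi_j\to|S|$. By Scheff\'e's lemma, $\psi_j\to1_S$ in $L^1$. The weight $|\xi|^{-1}$ is integrable near $0$ and bounded elsewhere, so
\begin{equation}\label{eq:cttrace}
\frac1j\|A_a\Pi_j\|_{\HS}^2\longrightarrow2\int_Ia(\varphi)\,d\varphi\qquad\text{uniformly in }0\le a\le M^2.
\end{equation}
These limits determine $a$.

In both examples $a\mapsto\|A_ax\|^2$ is weak-$*$ continuous for each $x$. So both families are compact, by the Banach--Alaoglu theorem.

\subsection{Merging regularizers}

The next lemma is the main step. The form of $J$ in its proof is that of a menu with prices, as in mechanism design \cite{Ro}.

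\begin{lemma}\label{lem:merge}
Let $\cA$ be a family of operators of norm at most $M$. Let $\mathcal C$ be a finite-dimensional compact convex subset of the ball of radius $R$. Let $(J_A)_{A\in\cA}$ be regularizers with domains in $\mathcal C$, such that $J_A\le J_B+\Delta$ for all $A,B$ and some $\Delta>0$.

Fix $\gamma\ge0$, and call $A$ and $B$ close if $J_A\le J_B+\gamma$ and $J_B\le J_A+\gamma$. Suppose that any two operators that are not close are split with margin $D$ by one of $(K_1,\theta_1),\dots,(K_k,\theta_k)$, where $k\ge1$ and
\[
D\ge\max\{24kM^2R,\ 3k\Delta/R\}.
\]
Put $\eta=3\Delta/D$. Then there is a regularizer $J$ with the following properties.
\begin{enumerate}[(i)]
\item Its domain is finite-dimensional and lies within distance $k\eta\le R$ of $\mathcal C$. It is convex if all the $J_A$ are convex.
\item For each $A\in\cA$ there is an event, depending only on $\eps$ and of probability at least $1-2ke^{-D^2/(32k^2M^2)}$, on which the following holds. If $\|x\|\le R$ and $y=Ax+\eps$, then every $\hat x\in\cR_{A,J}(y)$ can be written as $v+z$, where $\|z\|\le k\eta$ and $v$ minimizes $F_{A,y-Az}+J_A$ up to an error $2\gamma$.
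\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} The \emph{pattern} of $A$ is $S(A)=\{l:w_A(K_l)>\theta_l\}$. Choose one operator for each pattern that occurs, and call this finite set $\mathcal B$. For $B\in\mathcal B$ let
\[
Z_B=\eta\sum_{l\in S(B)}K_l,\qquad c_B=\eta\sum_{l\in S(B)}\theta_l,
\]
where the first sum is a Minkowski sum, equal to $\{0\}$ if $S(B)$ is empty. Define
\[
J_0(u)=\min_{B\in\mathcal B}\ \min_{z\in Z_B}\ J_B(u-z)+c_B .
\]
This function is lower semicontinuous and bounded below, with a bounded finite-dimensional domain. If all the $J_A$ are convex, let $J$ be the convex hull of $J_0$. It is lower semicontinuous, and the infimum defining it is attained \cite[Corollary~3.47]{RW}. Otherwise let $J=J_0$. This gives (i).

In both cases, each $\hat x$ in the domain of $J$ has a finite representation
\begin{equation}\label{eq:rep}
\hat x=\sum_i\alpha_i(v_i+z_i),\qquad J(\hat x)=\sum_i\alpha_i\big(J_{B_i}(v_i)+c_{B_i}\big),
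\end{equation}
with $\alpha_i>0$, $\sum_i\alpha_i=1$, $B_i\in\mathcal B$, $v_i\in\mathcal C$ and $z_i\in Z_{B_i}$. In the nonconvex case there is a single term. Any other choice of the $(B_i,v_i,z_i)$ gives an upper bound for $J$ at the resulting point.

\emph{Step 2: the gain from fitting the noise.} Fix $A$, and let $A_0\in\mathcal B$ have the same pattern. The variable $\xi_l=\max_{z\in K_l}\ip\eps{Az}$ is an $M$-Lipschitz function of a standard Gaussian vector, and its mean is $w_A(K_l)$. By Gaussian concentration, the event
\[
|\xi_l-w_A(K_l)|\le\frac D{4k},\qquad l=1,\dots,k,
\]
has the probability stated in (ii). We work on this event. For $B\in\mathcal B$ let
\[
s(B)=\max_{z\in Z_B}\ip\eps{Az}-c_B=\eta\sum_{l\in S(B)}(\xi_l-\theta_l).
\]
If $B$ is not close to $A$, some $l$ in the symmetric difference $S(A)\triangle S(B)$ satisfies $|w_A(K_l)-\theta_l|\ge D$. Hence
\begin{equation}\label{eq:gain}
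s(A_0)-s(B)\ge\eta\sum_{l\in S(A)\triangle S(B)}\Big(|w_A(K_l)-\theta_l|-\frac D{4k}\Big)\ge\frac34\eta D.
\end{equation}

\emph{Step 3: only close operators are selected.} Write $F_{A,y}(u)=h(u)-\ip\eps{Au}$. Since $\nabla h(u)=A^*A(u-x)$, the function $h$ is $3M^2R$-Lipschitz on the ball of radius $2R$. Let $\hat x\in\cR_{A,J}(y)$ be represented as in \eqref{eq:rep}, and suppose that some $B_i$ is not close to $A$.

Replace $(B_i,v_i,z_i)$ by $(A_0,v_i,z^*)$, where $z^*\in Z_{A_0}$ attains the maximum in $s(A_0)$. The point $\hat x$ moves by at most $2k\eta\alpha_i$. By \eqref{eq:gain}, the value of $F_{A,y}+J$ changes by at most
\[
\alpha_i\Big(\Delta+6kM^2R\eta-\frac34\eta D\Big)\le\alpha_i\Big(\Delta-\frac12\eta D\Big)<0.
\]
This contradicts the minimality of $\hat x$. So every $B_i$ is close to $A$.

\emph{Step 4: conclusion.} Let $v=\sum_i\alpha_iv_i$ and $z=\sum_i\alpha_iz_i$. We have $J_A(v)\le\sum_i\alpha_iJ_A(v_i)$, by convexity or because there is one term. Replace all the $v_i$ in \eqref{eq:rep} by an arbitrary $v'\in\mathcal C$. Minimality and Step 3 give
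\[
F_{A,y}(v+z)+J_A(v)-\gamma\le F_{A,y}(v'+z)+J_A(v')+\gamma.
\]
Since $F_{A,y}(\cdot+z)=F_{A,y-Az}(\cdot)+F_{A,y}(z)$, this proves (ii).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:compact} and \ref{thm:upper}}\label{app:upper}

Let $\nu$ be as in Lemma~\ref{lem:one}. Suppose that $k$ probes split, with margin $D\ge24kM^2R$, all pairs in $\cA$ with $\omega(A,B)>\gamma$. We apply Lemma~\ref{lem:merge} with $J_A=J_A^\nu$ and $\Delta=M^2R^2$. On the good event we use Lemma~\ref{lem:one}(ii). Outside it we use $\|\hat x-\bar x_A^\nu(y)\|\le3R$. For all $A\in\cA$ and all $\|x\|\le R$ we obtain
\begin{equation}\label{eq:master}
\E_\eps\sup_{\hat x\in\cR_{A,J}(y)}\|\hat x-\bar x_A^\nu(y)\|^2
\le\Big(2R\sqrt\gamma+(1+M^2R^2)\frac{3kM^2R^2}D\Big)^2+18kR^2e^{-D^2/(32k^2M^2)}.
\end{equation}

\begin{lemma}\label{lem:small}
If $\cA$ is compact and separated, the right-hand side of \eqref{eq:master} can be made arbitrarily small.
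\end{lemma}

\begin{proof}
Fix $\gamma>0$. The function $\omega$ is continuous on $\cA\times\cA$, because $\mathcal C$ is finite-dimensional. So the set $\{\omega\ge\gamma\}$ is compact, and it consists of pairs of distinct operators. Cover it by finitely many products $U\times U'$ from the definition of a separated family. If the set is empty, use any one probe. The number $k$ of probes does not depend on $D$. Now let $D\to\infty$, and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Choose $R$ such that $q=\Prob(\|x\|\le R)>0$ and $9\,\E[\|x\|^2;\|x\|>R]\le\delta/2$. Let $\rho'$ be $\rho$ conditioned on the ball of radius $R$. Apply Lemma~\ref{lem:proj} to $\rho'$, and then Lemma~\ref{lem:small} to $\nu=\rho'_N$ with $N$ large. This gives a regularizer $J$, with domain in the ball of radius $2R$, whose excess error under $\rho'$ is at most $\delta/2$ for all $A\in\cA$.

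If $\|x\|>R$, every minimizer satisfies $\|\hat x-x\|\le3\|x\|$. Moreover $qL_A^\star(\rho')\le L_A^\star(\rho)$, as one sees by using $\bar x_A^\rho$ as an estimator under $\rho'$. Hence
\[
L_A(J)\le q\big(L_A^\star(\rho')+\delta/2\big)+\delta/2\le L_A^\star(\rho)+\delta .
\]
Conditioning on a ball and projecting both preserve log-concavity. So $J$ is convex when $\rho$ is log-concave, by Lemma~\ref{lem:one}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $d_0<\infty$. If $d_0<144r^2M^2$, the regularizer with domain $\{0\}$ has excess error at most $1$, which suffices. Otherwise Lemma~\ref{lem:probe} provides $k\le r^2$ probes that split all distinct pairs with margin $D=d_0/6\ge24kM^2$. Use \eqref{eq:master} with $R=1$, $\gamma=0$ and $\nu=\rho_N$. Since $e^{-t}\le1/t$, its right-hand side is at most $Cr^6M^8/d_0^2$, independently of $N$. We conclude by Lemma~\ref{lem:proj}.
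\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\rho$ be supported in the unit ball. Given $y_0,y_0'\in Y$, put
\[
u=\bar x^\rho_A(y_0),\qquad u'=\bar x^\rho_B(y_0'),\qquad G=F_{A,y_0}-F_{B,y_0'},\qquad\kappa=G(u)-G(u').
\]
We call $(y_0,y_0')$ a \emph{conflict} if $\kappa>0$. In that case $u$ and $u'$ cannot be the respective minimizers for a common regularizer. The next lemma adapts the argument of \cite[Theorems~2 and 3]{Liu} to Hilbert spaces.

\begin{lemma}\label{lem:conflict}
Under the hypotheses of Theorem~\ref{thm:lower}, a conflict exists.
\end{lemma}

\begin{proof}
Case (ii) is case (i) for the restrictions of $A$ and $B$ to $\R v$, so we assume (i). Let $H=A^*A-B^*B$, and define $\Lambda_A$ and $\Lambda_B$ by \eqref{eq:Lambda} with $\nu=\rho$. For $p\in X$ let $q_p$ be the probability measure proportional to $e^{\ip pa-\|Ba\|^2/2}d\rho(a)$. Set
\[
u'(p)=\nabla\Lambda_B(p),\qquad u(p)=\nabla\Lambda_A\big(p+Hu'(p)\big),
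\]
and
\[
f(p)=\log\int e^{-\frac12\ip{H(a-u')}{a-u'}}dq_p(a)=\Lambda_A(p+Hu')-\Lambda_B(p)-\tfrac12\ip{Hu'}{u'}.
\]
We have $f<0$, since $H$ is injective and $\rho$ is not a point mass. Differentiation gives
\[
\nabla f=(I+\nabla^2\Lambda_B\,H)(u-u').
\]

Every nonempty closed bounded convex subset of a Hilbert space has a strongly exposed point \cite{Lin}. That is, for some $p$ the slices $\{a:\ip pa>\sup\ip p\cdot-s\}$ of the set have diameter tending to $0$ as $s\to0$. Apply this to the closed convex hull of the support of $\rho$. Each slice has positive $\rho$-measure, so its $q_{tp}$-measure tends to $1$ as $t\to\infty$. Hence $f(tp)\to0$.

Thus $f$ is not constant, and $u\ne u'$ on a nonempty open set. Since $B$ is injective, this set contains a point $p=B^*y_0'$. We have $B^*B\le A^*A$ and $H\le A^*A$, so the ranges of $B^*$ and $H^{1/2}$ lie in the range of $A^*$ \cite{Do}. Therefore $p+Hu'=A^*y_0$ for some $y_0\in Y$. For this pair, $G(a)=\frac12\ip{Ha}a-\ip{Hu'}a$, and $\kappa=\frac12\ip{H(u-u')}{u-u'}>0$.
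\end{proof}

A conflict concerns noise-free data. To obtain a bound with the right dependence on the dimension, we add the same noise to both problems. For $\tau>0$, let $n_\rho(\tau)<\infty$ be the least dimension of a subspace $E$ with $\int\dist(a,E)\,d\rho(a)\le\tau$.

\begin{lemma}\label{lem:lower}
If a conflict exists and $d(A,B)<\infty$, then every regularizer $J$ satisfies
\[
\cE_A(J)+\cE_B(J)\ge c\,(1+d(A,B))^{-2}.
\]
The constant $c>0$ depends only on a lower bound for $\kappa$ and on upper bounds for $\|A\|$, $\|B\|$, $\|y_0\|$, $\|y_0'\|$ and the function $n_\rho$.
\end{lemma}

\begin{proof}
By polar decomposition we may assume that $Y=X$ and that $A$ and $B$ are positive. This does not increase $\|y_0\|$ or $\|y_0'\|$. We may also assume that $J$ is admissible for both operators. Below, $C$ denotes constants that depend only on the four norm bounds.

\emph{Step 1: coupling.} Let $y=y_0+\eps$ and $y'=y_0'+\eps$. The vector $\zeta=(A-B)\eps$ belongs to $X$, and $\E\|\zeta\|^2=d(A,B)^2$. The identity $F_{A,y}-F_{B,y'}=G-\ip\zeta\cdot$ holds almost surely at each point. By continuity on the sublevel sets, which are separable, it holds almost surely on the whole domain of $J$. Take measurable selections $\hat x\in\cR_{A,J}(y)$ and $\hat x'\in\cR_{B,J}(y')$. Adding the two minimality inequalities cancels $J$ and gives
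\begin{equation}\label{eq:cycle}
G(\hat x)-G(\hat x')\le\ip\zeta{\hat x-\hat x'}.
\end{equation}

\emph{Step 2: an event on which the noise is small on the prior.} Let $g(a)=|\ip\eps{Aa}|+|\ip\eps{Ba}|$ and $W=\int(e^{2g}-1)\,d\rho$. For $\beta>0$ let
\[
V=\{W\le\beta,\ |\ip\eps{y_0}|\le1,\ |\ip\eps{y_0'}|\le1\}.
\]
We claim that $\Prob(V)\ge p_0>0$, where $p_0$ depends only on $\beta$ and on the bounds in the statement.

Take $\tau\le1$ and a subspace $E$ as in the definition of $n_\rho(\tau)$. Let $\Pi$ project onto the span of $AE$, $BE$, $y_0$ and $y_0'$. The probability that $\|\Pi\eps\|\le\tau$ is bounded below in terms of $\tau$ and $n_\rho(\tau)$. Condition on such a value of $\Pi\eps$. For $\|a\|\le1$, the variables $\ip\eps{Aa}$ and $\ip\eps{Ba}$ are then Gaussian, with means at most $C\tau$ in modulus and standard deviations at most $C\dist(a,E)$. Since $e^{2g}-1\le2ge^{2g}$, the Cauchy--Schwarz inequality bounds the conditional mean of $W$ by $C\tau$. For small $\tau$, Markov's inequality proves the claim.

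\emph{Step 3: the posterior on $V$.} We have $e^{-F_{A,y}(a)}=e^{-F_{A,y_0}(a)}e^{\ip\eps{Aa}}$, and the first factor lies between $1/C$ and $C$ on the unit ball. Both $|e^{\ip\eps{Aa}}-1|$ and $|\ip\zeta a|\,e^{\ip\eps{Aa}}$ are at most $e^{2g(a)}-1$. So, if $\beta$ is small, \eqref{eq:post} gives on $V$
\begin{equation}\label{eq:onV}
\int e^{-F_{A,y}}d\rho\ge\frac1C,\qquad\|\bar x_A^\rho(y)-u\|+|\ip\zeta{\bar x^\rho_A(y)}|\le C\beta .
\end{equation}
The same holds for $B$, $y'$ and $u'$.

By the Cameron--Martin formula, the density of the law of $y_0+\eps$ with respect to the law of $Ax+\eps$ is $e^{\ip y{y_0}-\|y_0\|^2/2}\big/\int e^{-F_{A,y}}d\rho$. This is at most $C$ on $V$, and likewise for $B$. Therefore $e=\|\hat x-\bar x_A^\rho(y)\|+\|\hat x'-\bar x_B^\rho(y')\|$ satisfies
\begin{equation}\label{eq:change}
\E[e^2;V]\le C\big(\cE_A(J)+\cE_B(J)\big).
\end{equation}

\emph{Step 4: conclusion.} The function $G$ is $C$-Lipschitz on the ball of radius $2$. On $V\cap\{e\le1\}$, inequalities \eqref{eq:cycle} and \eqref{eq:onV} give
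\[
\kappa\le C\beta+(C+\|\zeta\|)\,e .
\]
Fix $\beta$ so small that $C\beta\le\kappa/2$. Then $e\ge\min\{1,\kappa/(2C+2\|\zeta\|)\}$ on $V$. By Markov's inequality, the part of $V$ where $\|\zeta\|^2\le2d(A,B)^2/p_0$ has probability at least $p_0/2$. The result follows from \eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first assertion follows from Theorem~\ref{thm:upper} and Lemmas~\ref{lem:conflict} and \ref{lem:lower}. The upper bound is Theorem~\ref{thm:upper} in the space $X_N$.

For the lower bound, fix a conflict $(y_0,y_0')$ for $\rho$. By dominated convergence, $\bar x_A^{\rho_N}(y_0)\to u$ and $\bar x_B^{\rho_N}(y_0')\to u'$. So for large $N$ the same pair is a conflict for the discretized problem, with value at least $\kappa/2$. Also $n_{\rho_N}\le n_\rho$, as one sees by replacing $E$ with $P_NE$. Thus Lemma~\ref{lem:lower} applies in $X_N$ with a constant independent of $N$.
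\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:probe} and Theorem~\ref{thm:compact}, (a) implies (b) and (d). Theorem~\ref{thm:compact} for a single operator shows that the infimum in (c) equals $L_A^\star$ when the prior is log-concave. So (c) implies (d).

Suppose that (a) fails for $A$ and $B$. The quadratic forms $\|Av\|^2$, $\|Bv\|^2$ and their difference are not identically zero, so there is a unit vector $v$ at which none of them vanishes. After exchanging $A$ and $B$ if necessary, Theorem~\ref{thm:lower}(ii) applies to the uniform prior on the segment $[0,v]$. This prior is log-concave, so both (b) and (d) fail.

It remains to prove that (a) implies (c). We use the following consequence of compactness: along a minimizing sequence of a proper lower semicontinuous function on a compact set, the distance to the set of minimizers tends to $0$. We write $\bar x=\bar x_A^\rho(y)$.

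\emph{Step 1: reduction to polyhedral regularizers.} Fix $A$ and a convex $J$ with $L_A(J)<\infty$. Let $e(y)=\sup_{\hat x\in\cR_{A,J}(y)}\|\hat x-\bar x\|$. For large $R$ and $b$, the set $S=\{u:\|u\|\le R,\ J(u)\le b\}$ is nonempty, compact and convex. Choose $u_i\in S$ such that the points $(u_i,J(u_i))$ are dense in the graph of $J|_S$.

Let $J_n$ be the largest convex function with $J_n(u_i)\le J(u_i)$ for $i\le n$. It is a polyhedral regularizer with domain in $S$, and $J_n\ge J$. Every minimizer $\hat x$ of $F_{A,y}+J_n$ satisfies
\[
(F_{A,y}+J)(\hat x)\le\min_{i\le n}\,(F_{A,y}+J)(u_i).
\]
The right-hand side tends to $\min_S(F_{A,y}+J)$, because $F_{A,y}$ is continuous on $S$. So, whenever $\cR_{A,J}(y)$ meets $S$, these minimizers approach $\cR_{A,J}(y)$. Their errors are at most $R+\|\bar x\|$, and the reverse Fatou lemma gives
\[
\limsup_n\cE_A(J_n)\le\cE_A(J)+\E\big[(R+\|\bar x\|)^2;\ \cR_{A,J}(y)\cap S=\emptyset\big].
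\]
As $b\to\infty$, the last term has a limit that is at most $\E[(e+2\|\bar x\|)^2;\ e+\|\bar x\|>R]$. This tends to $0$ as $R\to\infty$. Hence for each $A\in\cA$ there is a convex polyhedral regularizer $J_A'$, whose domain is a polytope, and whose error is within $\delta/3$ of the infimum in (c).

\emph{Step 2: a common domain.} Let $\mathcal C$ be the convex hull of these polytopes. For $t>0$ define
\[
J_A(u)=\min_v\ J_A'(v)+t\|u-v\|\quad\text{for }u\in\mathcal C,
\]
and $J_A=+\infty$ elsewhere. This function is convex, and it is continuous on $\mathcal C$. When $t$ exceeds the Lipschitz constant of $F_{A,y}$ on $\mathcal C$, we have $\cR_{A,J_A}(y)=\cR_{A,J_A'}(y)$. By dominated convergence we can fix $t$ such that $\cE_A(J_A)\le\cE_A(J_A')+\delta/3$ for all $A\in\cA$. The $J_A$ are bounded on $\mathcal C$, so $J_A\le J_B+\Delta$ for some $\Delta>0$.

\emph{Step 3: merging.} By (a) and Lemma~\ref{lem:probe}, a fixed number of probes splits all distinct pairs with any prescribed margin $D$. For large $D$, apply Lemma~\ref{lem:merge} with $\gamma=0$ and $R=\sqrt D$. We obtain convex regularizers $J^{(D)}$ whose domains lie in a fixed bounded set, and $\eta\to0$ as $D\to\infty$.

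With probability tending to $1$, every element of $\cR_{A,J^{(D)}}(y)$ equals $v+z$, where $\|z\|\le k\eta$ and $v$ minimizes $F_{A,y}+J_A+\ip{Az}{A\,\cdot}$. The last term is $O(\eta)$ uniformly on $\mathcal C$. Hence the largest distance from an element of $\cR_{A,J^{(D)}}(y)$ to $\cR_{A,J_A}(y)$ tends to $0$ in probability. It is bounded, so it also tends to $0$ in $L^2$. Therefore $\limsup_D\cE_A(J^{(D)})\le\cE_A(J_A)$ for each $A\in\cA$, and a large $D$ gives (c). \qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Let $\nu=\frac1m\sum_j\delta_{x_j}$. By Lemma~\ref{lem:small} with $R=1$, we can choose $\widehat J$ so that the right-hand side of \eqref{eq:master} is at most $1/m$. This choice can be made measurably. Indeed, probes that split all pairs with $\omega\ge\gamma/2$ for one sample split all pairs with $\omega>\gamma$ for nearby samples, so countably many choices of probes suffice. Since \eqref{eq:master} holds for every $x$ in the unit ball,
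\begin{equation}\label{eq:split}
\cE_A(\widehat J)\le\frac2m+2\,\E_y\|\bar x_A^\nu(y)-\bar x_A^\rho(y)\|^2.
\end{equation}

We bound the last term as in \cite{APSS}. Fix $y$ and put $\ell(a)=e^{-F_{A,y}(a)}$, $f=\ell/\int\ell\,d\rho$ and $\bar x=\bar x_A^\rho(y)$. Let
\[
\bar f=\frac1m\sum_jf(x_j),\qquad T=\frac1m\sum_jf(x_j)(x_j-\bar x).
\]
Then $\bar x_A^\nu-\bar x=T+(1-\bar f)(\bar x_A^\nu-\bar x)$, so $\|\bar x_A^\nu-\bar x\|\le\|T\|+2|1-\bar f|$. Both $T$ and $1-\bar f$ are averages of independent centered variables. Averaging over the sample gives
\[
\E\|\bar x_A^\nu(y)-\bar x\|^2\le\frac{16}m\int f^2d\rho .
\]
The law of $y$ has density $\int\ell\,d\rho$ with respect to that of $\eps$. Write $\E_0$ for the expectation when $y=\eps$. By Jensen's inequality and a Gaussian integral,
\[
\E_y\int f^2d\rho=\E_0\frac{\int\ell^2d\rho}{\int\ell\,d\rho}
\le\iint\E_0\frac{\ell(a)^2}{\ell(a')}\,d\rho(a)\,d\rho(a')
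=\iint e^{\|A(a-a')\|^2}d\rho(a)\,d\rho(a')\le e^{4M^2}.
\]
Together with \eqref{eq:split}, this proves the upper bound.

For the lower bound, fix a unit vector $v$ and let $h=1/(8\sqrt m)$. Consider the two priors on $\{0,v\}$ that give $v$ the mass $\frac12\pm h$. By Pinsker's inequality, the two laws of the training set are within $1/2$ in total variation. The $y_j$ do not affect this bound, since their law given the $x_j$ is the same under both priors.

The two posterior means differ by at least $2h\min\{\ell(v),1/\ell(v)\}$. Their distance in $L^2$ of the law of $\eps$ is therefore at least $c(M)h$. Under either prior, the law of $y$ dominates one quarter of the law of $\eps$. So every reconstruction map has excess error at least $c(M)^2h^2/16$ under one of the two priors. Le Cam's two-point argument completes the proof. \qed

\end{document}
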